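# An Exact Smoothing Method for Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau–Yosida regularization of a nonsmooth convex function can in general be evaluated only approximately, so smooth methods have been adapted to it one at a time. We show how to avoid this. For a convex $f:R^n\to R$ that is bounded below, we turn the approximate proximal points of cutting-plane routines into exact values and gradients of one convex function $H$. This function has a Lipschitz gradient and the same minimizers as $f$. It is built during the run from stored answers, and every nonoptimal query is answered in finitely many steps. Thus every deterministic first-order method for smooth convex minimization applies unchanged.

For $T$ queries to an oracle of fixed accuracy, the construction loses only an absolute factor in the smoothness constant, using $O(\log T)$ calls per query. The known transfer theorem loses a factor of order $\sqrt{nT}$.

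We also determine the price of exactness. If $f$ is $M$-Lipschitz, $\nabla H$ is to be $L$-Lipschitz, and the $k$th answer may use $Q_k$ subgradients, the least uniform error that deterministic procedures can guarantee in all dimensions is of order $(M^2/L)(1+\sum_k1/Q_k)$. Finally, on any bounded set in any normed space, we reduce Lipschitz convex minimization to deterministic smooth convex minimization with one subgradient per query.

**Key words.** nonsmooth convex minimization, Moreau–Yosida regularization, conjugate gradient method, inexact oracle, global convergence, oracle complexity

## 1 Introduction

We study the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f:R^n\to R$ is convex and is known only through its values and subgradients. A standard approach replaces $f$ by its Moreau–Yosida regularization

$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad\lambda>0.\tag{1.2}$$

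The function $F$ is convex, has a Lipschitz gradient, and shares its infimum $f^*$ and its minimizers with $f$. One would like to hand it to any smooth solver. But the minimum in (1.2) is computed only approximately, and the resulting values and gradients need not belong to any convex function.

For this reason each smooth method has received its own modification and its own convergence proof. Examples are Newton-type methods [7], the BFGS method [17] and trust region methods [18]. Li [15] treated a spectral Fletcher–Reeves method with a relaxed line search. Under boundedness assumptions, and with tolerances satisfying $\sum_k\sqrt{\varepsilon_k}<\infty$, that method has $\liminf_k\|\nabla F(x^k)\|=0$. Other conjugate gradient formulas have followed; see [20] and, recently, [11].

The closest general result is the transfer theorem of Kerger, Molinaro, Jiang and Basu [12]. They correct inexact data online so that the data become exact for a nearby function. After $T$ queries, the error in that function is proportional to $T$, and its smoothness constant has grown by a factor of order $\sqrt{nT}$. Their theorem therefore does not cover infinite runs or preserve minimizers. As they note, it also does not preserve the full rate of accelerated methods.

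We call a point submitted by a method a *query*. Answers $(v_k,\gamma_k)$ to queries $x^k$ are *exact for $H$* if $v_k=H(x^k)$ and $\gamma_k=\nabla H(x^k)$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We prove four results.

1. Let $f$ be bounded below and $0<\theta<1$. Any sequence of nonoptimal queries can be answered exactly for a single convex $(9/\lambda)$-smooth $H$ with
$$(1-\theta)(F-f^*)\le H-\inf H\le F-f^*.$$
Each answer uses the earlier answers and finitely many approximate proximal points satisfying (2.1) below. Convergence theorems and rates for deterministic smooth convex methods then apply to (1.1) directly (Theorem 4.1, Corollary 4.2).

2. For the oracle of [12] and a feasible set in the given ball, the factor $\sqrt{nT}$ can be replaced by $27$, at the price of $O(\log T)$ oracle calls per query (Corollary 4.4).

3. For Lipschitz convex $f$ on any normed space, one subgradient per query gives exact answers for a convex $C^\infty$ minorant with controlled derivatives and controlled error at the queries. Hence, on any bounded set, a deterministic lower bound $\rho$ for $T$ calls on $1$-Lipschitz convex functions implies the lower bound $\rho^2/(20T)$ for $1$-smooth ones (Theorem 5.1, Corollary 5.2).

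4. Let $f$ be $M$-Lipschitz on a Euclidean space, let $H$ be $L$-smooth, and allow $Q_k$ subgradients for the $k$th answer. The best deterministic dimension-free bound on the uniform error is of order $(M^2/L)(1+\sum_k1/Q_k)$ (Theorem 5.3).

The idea of lowering later cuts so that they cannot disturb earlier answers is used in [12] and in the resisting oracles of [9, 16]. Smooth lower bounds have been obtained by smoothing particular piecewise linear functions [3, 9], with logarithmic losses in some norms. Result 3 applies to every nonsmooth lower bound and has no such loss. The use of nonsmooth functions to show that errors must accumulate comes from Devolder, Glineur and Nesterov [6].

Three ingredients are new here. We rescale about the best known value, which preserves the minimizers. We use a contracting inner loop, which preserves smoothness. For result 3 we use a nested smooth maximum whose derivative bounds do not depend on the number of pieces.

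Section 2 collects the tools. Section 3 states the algorithm and shows that it is well defined. Section 4 proves the first two results and Section 5 the other two. Section 6 discusses limitations. The norm is Euclidean except in Theorem 5.1 and Corollary 5.2. Inequalities between functions hold at every point.

## 2 Preliminaries

The regularization (1.2) of a closed proper convex function is finite, convex and $1/\lambda$-smooth [10].

Given $y$ and $\varepsilon>0$, the cutting-plane routines of [2, 4] compute the proximal point $p=p^a(y,\varepsilon)$ of a polyhedral minorant of $f$. They stop, after finitely many subgradient evaluations, when this minorant is within $\varepsilon$ of $f$ at $p$. Then $g=(y-p)/\lambda$ satisfies

$$f(z)\ge f(p)+\langle g,z-p\rangle-\varepsilon\quad\text{for all }z.\tag{2.1}$$

We assume (2.1) for all approximate proximal points. It is stronger than the condition $F^a\le F(y)+\varepsilon$ of [7, 15], where $F^a=f(p)+\|p-y\|^2/(2\lambda)$.

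Put $\ell(z)=F^a-\varepsilon+\langle g,z-y\rangle$. Then

$$\ell(z)\le F(z)\le U(z):=\ell(z)+\varepsilon+\frac1{2\lambda}\|z-y\|^2.\tag{2.2}$$

The first inequality follows by inserting (2.1) into (1.2). The second follows from the identity

$$U(z)=f(p)+\frac1{2\lambda}\|z-p\|^2.\tag{2.3}$$

For any convex function $F$, we call an affine $\ell$ satisfying (2.2) an *$\varepsilon$-cut of $F$ at $y$*. This is the $(\varepsilon,1/\lambda)$-oracle of [6].

**Lemma 2.1** *Let $\ell$ be an $\varepsilon$-cut of $F$ at $y$ and $\ell'$ an $\varepsilon'$-cut of $F$ at $y'$, with slopes $g$ and $g'$. Then*
$$\lambda\|g-g'\|\le\|y-y'\|+\sqrt{\lambda(\varepsilon+\varepsilon')}.$$

**Proof.** Evaluating $\ell'\le U$ at $y+\lambda(g'-g)$ gives $(\ell'-\ell)(y)+\frac\lambda2\|g'-g\|^2\le\varepsilon$. Adding the symmetric inequality yields
$$\lambda\|g'-g\|^2\le\|g'-g\|\,\|y'-y\|+\varepsilon+\varepsilon'.$$
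Solving this quadratic inequality proves the claim. □

Fix $\mu>0$. A *parabola* with *vertex* $q$ is a function $z\mapsto\text{const}+\|z-q\|^2/(2\mu)$. Let $w$ be a finite convex function lying below some parabola, and define

$$h_w(q)=\sup_z\Big\{w(z)-\frac{\|z-q\|^2}{2\mu}\Big\},\qquad\widehat w(x)=\min_q\Big\{h_w(q)+\frac{\|x-q\|^2}{2\mu}\Big\}.$$

Thus $\widehat w(x)$ is the least value at $x$ of a parabola above $w$. This is a double envelope of Lasry–Lions type [14]; compare also the interpolation theory of [19].

For affine $a$ we have $h_a=a+\frac\mu2\|\nabla a\|^2$. Since $w$ is a supremum of affine functions, $h_w$ is closed, proper and convex, and $\widehat w$ is its Moreau–Yosida regularization.

**Properties**

1. The function $\widehat w$ is convex and $1/\mu$-smooth, and $w\le\widehat w$. If $G$ is $1/\mu$-smooth and $w\le G$, then $\widehat w\le G$, because at every point some parabola touches $G$ from above.

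2. Exactly one parabola $P=P[w,x]$ above $w$ has $P(x)=\widehat w(x)$. Its tangent at $x$ is the tangent of $\widehat w$, and so lies below $\widehat w$. Its vertex $q$ satisfies $(x-q)/\mu\in\partial h_w(q)$.

3. By strong convexity of the minimization over $q$, every parabola $P'\ge w$ with vertex $q'$ satisfies
$$P'(x)\ge P(x)+\frac1{2\mu}\|q'-q\|^2.\tag{2.4}$$

For polyhedral $w$, finding $P[w,x]$ is the usual quadratic subproblem of a bundle method.

Our Euclidean procedures all have the following form. They keep a set $W_k$ of remembered indices, with $W_1=\emptyset$ and $W_{k+1}\subseteq W_k\cup\{k\}$. The choice $W_k=\{1,\dots,k-1\}$ is called *full memory*. At query $x^k$ they choose a finite polyhedral convex function $a_k$ and set

$$\begin{gathered}w_k=\max\{a_k,\ A_j\ (j\in W_k)\},\qquad P_k=P[w_k,x^k],\\ v_k=P_k(x^k),\qquad\gamma_k=\nabla P_k(x^k),\qquad A_k(z)=v_k+\langle\gamma_k,z-x^k\rangle.\end{gathered}\tag{2.5}$$

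**Lemma 2.2** *Consider finitely or infinitely many answers of the form (2.5).*

*(i) A $1/\mu$-smooth function above $a_1,\dots,a_k$ lies above $A_1,\dots,A_k$.*

*(ii) Let $G_-\le G_+$ be finite convex functions, with $G_+$ being $1/\mu$-smooth. Suppose that, for all $k$,*
$$a_k\le G_+,\qquad G_-\le P_k,\qquad a_k\le P_j\quad(j<k).\tag{2.6}$$
*Then for each $k$ the answers indexed by $W_k\cup\{k\}$ are exact for a convex $1/\mu$-smooth $H$ with $G_-\le H\le G_+$. With full memory, one such $H$ serves for all the answers.*

**Proof.** (i) By induction such a function lies above $w_k$. By Properties 1 and 2 it lies above $\widehat w_k\ge A_k$.

(ii) We show by induction that $A_i\le P_j$ for $i,j\in W_k\cup\{k\}$. For $i,j\in W_k$ this is the induction hypothesis. Together with (2.6) it gives $w_k\le P_j$, and hence $A_k\le P_j$, for $j\in W_k$. Also $A_i\le w_k\le P_k$ for $i\in W_k$, and $A_k\le P_k$.

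Let $J=W_k\cup\{k\}$, or let $J$ contain all indices in the case of full memory. Put $w=\max\{G_-,\sup_{j\in J}A_j\}$ and $H=\widehat w$. We have $w\le G_+$ and $w\le P_j$ for $j\in J$. Property 1 gives $G_-\le H\le G_+$ and $A_j\le H\le P_j$. Since $A_j$ and $P_j$ have the same value and gradient at $x^j$, so does $H$. □

## 3 Exact Smoothing Algorithm Description

In this section and the next, $\mu=\lambda/9$. The algorithm takes its cuts from $\varphi_k\circ F$, where $\varphi_k:R\to R$ is increasing and affine with slope $\alpha_k$. After each answer, $\varphi_k$ is flattened slightly about the best accepted value $b_k$ of $f$. This lowers future cuts where earlier answers must be protected, but does not lower the optimal value.

**Algorithm 1: Exact smoothing**

**Step 0** Choose $\theta\in(0,1)$ and $\varepsilon_0>0$. Put $\theta_k=\theta/(k(k+1))$ and $\varepsilon_i=4^{-i}\varepsilon_0$. Set $\varphi_1(t)=t$, $b_0=+\infty$ and $k:=1$.

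**Step 1** Receive $x^k$ and choose $W_k$ as in Section 2. Set $y_0=x^k$ and $i:=0$.

**Step 2** Compute $p_i=p^a(y_i,\varepsilon_i)$ and the corresponding $g_i,\ell_i,U_i$. Compute
$$\Pi_i=P\big[\max\{\varphi_k\circ\ell_i,\ A_j\ (j\in W_k)\},\ x^k\big]$$
and its vertex $q_i$. Set $y_{i+1}=q_i+\mu\alpha_kg_i$ and $r_i=\|y_{i+1}-y_i\|$.

**Step 3** If
$$9r_i^2+6\lambda\varepsilon_i\le\theta_k\lambda^2\|g_i\|^2,\tag{3.1}$$
go to Step 4. Otherwise set $i:=i+1$ and return to Step 2.

**Step 4** Set $a_k=\varphi_k\circ\ell_i$, $P_k=\Pi_i$, $p^k=p_i$ and $U^k=U_i$. Return the answer (2.5). Update
$$b_k=\min\{b_{k-1},f(p^k)\},\qquad\varphi_{k+1}(t)=\varphi_k(t)-\theta_k\alpha_k(t-b_k).$$
Set $k:=k+1$ and go to Step 1.

Since $\sum_k\theta_k=\theta$, the slopes decrease and satisfy $1-\theta\le\alpha_k\le1$.

The first lemma shows that the inner loop contracts. We state it for arbitrary cuts, since it is used again in Theorem 4.3.

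**Lemma 3.1** *Run Step 2 with any affine $\varphi_k$ of slope $\alpha_k\in(0,1]$, any nonincreasing tolerances $\varepsilon_i$, and any $\varepsilon_i$-cuts $\ell_i$ of a convex function $F$ at $y_i$. Then*

$$\Pi_i(z)\ge\varphi_k(\ell_i(z))+\frac9{2\lambda}\|z-y_{i+1}\|^2,\tag{3.2}$$

$$\varphi_k\circ F\le\Pi_i+\kappa_i,\qquad\text{where }\kappa_i=\varepsilon_i+\frac{9r_i^2}{16\lambda},\tag{3.3}$$

$$r_{i+1}\le\tfrac12r_i+\sqrt{\lambda\varepsilon_i}.\tag{3.4}$$

**Proof.** The quadratic $\Pi_i-\varphi_k\circ\ell_i$ is nonnegative, has Hessian $I/\mu$, and is minimized at $y_{i+1}$. This proves (3.2).

Put $s=\|z-y_{i+1}\|$. By (2.2) and (3.2),
$$\varphi_k(F(z))-\Pi_i(z)\le\varepsilon_i+\frac{(s+r_i)^2-9s^2}{2\lambda}.$$
The right side is largest at $s=r_i/8$, where it equals $\kappa_i$. This proves (3.3).

By (3.3), the parabola $\Pi_i+\kappa_i$ lies above $\varphi_k\circ\ell_{i+1}$. It also lies above every remembered $A_j$. Hence (2.4) gives
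$$\Pi_i(x^k)+\kappa_i\ge\Pi_{i+1}(x^k)+\frac1{2\mu}\|q_{i+1}-q_i\|^2.$$
The same holds with $i$ and $i+1$ exchanged. Adding the two inequalities, we get
$$\|q_{i+1}-q_i\|^2\le\mu(\kappa_i+\kappa_{i+1})\le\frac{2\lambda\varepsilon_i}9+\frac{r_i^2+r_{i+1}^2}{16}.$$
Now $r_{i+1}\le\|q_{i+1}-q_i\|+\mu\|g_{i+1}-g_i\|$, so Lemma 2.1 yields
$$r_{i+1}\le\frac{r_i+r_{i+1}}4+\frac{r_i}9+\frac49\sqrt{2\lambda\varepsilon_i}.$$
Thus $r_{i+1}\le\frac{13}{27}r_i+\frac{16\sqrt2}{27}\sqrt{\lambda\varepsilon_i}$, which implies (3.4). □

The test (3.1) ensures that no later cut can contradict an accepted answer.

**Lemma 3.2** *If Algorithm 1 answers query $k$, then $\varphi_m\circ F\le\varphi_m\circ U^k\le P_k$ for every $m>k$ for which $\varphi_m$ is defined.*

**Proof.** Let $i$ be the accepted inner index. By (2.3), $U^k(z)-b_k\ge\|z-p_i\|^2/(2\lambda)$. Therefore
$$\varphi_{k+1}(U^k(z))\le\varphi_k(\ell_i(z))+\frac{\alpha_k}{2\lambda}\Big[2\lambda\varepsilon_i+\|z-y_i\|^2-\theta_k\|z-p_i\|^2\Big].$$
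With $s=\|z-y_{i+1}\|$ we have
$$\|z-y_i\|^2\le2s^2+2r_i^2,\qquad\lambda^2\|g_i\|^2=\|y_i-p_i\|^2\le3\big(r_i^2+s^2+\|z-p_i\|^2\big).$$
So the bracket is at most $3s^2+3r_i^2+2\lambda\varepsilon_i-\theta_k\lambda^2\|g_i\|^2/3$. By (3.1) this is at most $3s^2$. Now (3.2) gives $\varphi_{k+1}\circ U^k\le P_k$.

For $m>k$, all values of $U^k$ are at least $b_m$, and $\varphi_{m+1}\le\varphi_m$ on $[b_m,\infty)$. The inequality therefore persists for all later indices. Finally, $F\le U^k$ and $\varphi_m$ is increasing. □

Suppose that $f^*>-\infty$, and put $c_k=\varphi_k(f^*)$. Since $c_{k+1}-c_k=\theta_k\alpha_k(b_k-f^*)$, we have

$$0\le c_{k+1}-c_k\le\theta_k(b_1-f^*),\qquad\varphi_k\circ F=c_k+\alpha_k(F-f^*).\tag{3.5}$$

The next proposition shows that the inner loop is finite.

**Proposition 3.3** *Let $f$ be bounded below and $\Delta=F(x^k)-f^*>0$. Suppose some $z$ satisfies $\|z-x^k\|\le D$ and $F(z)\le f^*+\Delta/2$. Then query $k$ is answered after at most*
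$$C\log\Big(2+\frac{D^2(\Delta+\varepsilon_0)}{\lambda\theta_k\Delta^2}\Big)\tag{3.6}$$
*executions of Step 2, where $C$ is an absolute constant.*

**Proof.** Write $x=x^k$ and let the inner loop run without stopping. By (3.5) and Lemma 2.2(i), the function $c_k+F-f^*$ lies above all earlier $A_j$ and all $\varphi_k\circ\ell_i$. Property 1 gives $\Pi_i(x)\le c_k+\Delta$. By (2.2), $\ell_i(x)\ge f^*-\varepsilon_i-\|x-y_i\|^2/(2\lambda)$. Hence (3.2) at $x$ yields

$$9\|x-y_{i+1}\|^2-\|x-y_i\|^2\le2\lambda(\Delta+\varepsilon_i).\tag{3.7}$$

In particular $r_0\le\rho:=\sqrt{\lambda(\Delta+\varepsilon_0)}$. By (3.4) and induction, $r_i\le(2i+1)2^{-i}\rho$. So $y_i$ converges to a point $\bar y$, and $\|y_i-\bar y\|\le(4i+6)2^{-i}\rho$. The tangent of $F$ at $\bar y$ is a $0$-cut, so Lemma 2.1 gives
$$\lambda\|g_i-\nabla F(\bar y)\|\le t_i:=(4i+7)2^{-i}\rho.$$

Passing to the limit in (3.7) gives $\|x-\bar y\|^2/(2\lambda)\le\Delta/8$. By smoothness and convexity of $F$,
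$$\frac\Delta2\le F(x)-F(z)\le\langle\nabla F(\bar y),x-z\rangle+\frac\Delta8.$$
Thus $\|\nabla F(\bar y)\|\ge3\Delta/(8D)$.

The left side of (3.1) is at most $4t_i^2$, while $\lambda\|g_i\|\ge3\lambda\Delta/(8D)-t_i$. So the test holds once $t_i\le\sqrt{\theta_k}\,\lambda\Delta/(8D)$. This proves (3.6). □

A suitable $D$ always exists. If (1.1) has a solution and the queries are bounded, (3.6) is $O(\log(2+k/\Delta))$, with a constant depending on the data.

## 4 Global Convergence

We need only one assumption on the convex function $f$.

**Assumption A** $f^*=\inf f>-\infty$.

**Theorem 4.1** *Let Assumption A hold, and give Algorithm 1 any finite or infinite sequence of queries, possibly chosen adaptively. The inner loop stops at every query that does not minimize $f$.*

*With full memory, there are a constant $c$ and a convex $(9/\lambda)$-smooth function $H$ for which all the answers are exact, and*

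$$(1-\theta)(F-f^*)\le H-c\le F-f^*.\tag{4.1}$$

*In particular $\inf H=c$, and $H$ and $f$ have the same minimizers. Moreover,*

$$f(p^k)-f^*\le\frac{v_k-c}{1-\theta}.\tag{4.2}$$

*With arbitrary memory sets, there is a constant $c$ such that (4.2) holds and, for each $k$, the answers indexed by $W_k\cup\{k\}$ are exact for some convex $(9/\lambda)$-smooth function satisfying (4.1).*

**Proof.** The first assertion is Proposition 3.3.

By (3.5), $c_k$ increases to a finite limit $c$. Also $\alpha_k$ decreases to a limit $\alpha\ge1-\theta$. If there are only finitely many answers, take the last values instead. Put
$$G_-=c+\alpha(F-f^*),\qquad G_+=c+F-f^*.$$
By (3.5), $a_k\le\varphi_k\circ F\le G_+$. By Lemma 3.2, $a_k\le\varphi_k\circ F\le P_j$ for $j<k$. Taking the limit in $m$ in that lemma gives
$$G_-\le c+\alpha(U^k-f^*)\le P_k.$$
So (2.6) holds, and Lemma 2.2 gives both assertions about exactness. Evaluating the last inequality at $x^k$ and using $U^k\ge f(p^k)$ gives (4.2). □

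**Corollary 4.2** *Let Assumption A hold. Let a deterministic method obtain its values and gradients from Algorithm 1 with full memory. Either it queries a solution of (1.1), or its whole run is identical to its run on the function $H$ of Theorem 4.1. In the second case:*

*(i) Every bound on $H(x^k)-\inf H$ holds for $F(x^k)-f^*$ and for $f(p^k)-f^*$ after division by $1-\theta$. Convergence to a minimizer of $H$ is convergence to a solution of (1.1).*

*(ii) Suppose the solution set of (1.1) is nonempty and bounded. Suppose that, on every smooth convex function with bounded level sets, the iterates have nonincreasing values and their gradient norms have limit inferior zero. Then $F$ tends to $f^*$ along the iterates, and all their accumulation points solve (1.1).*

**Proof.** The method is deterministic and all its answers are exact for $H$, so the two runs agree by induction. Part (i) follows from (4.1) and (4.2).

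For (ii), the convex function $H$ has a nonempty bounded set of minimizers, and hence bounded level sets. So the iterates are bounded. For a solution $x^*$, convexity gives $H(x)-c\le\|\nabla H(x)\|\,\|x-x^*\|$. The nonincreasing values therefore tend to $c$, and (4.1) completes the proof. □

Part (ii) covers, with their original line searches, the Fletcher–Reeves method [8], the Dai–Yuan method [5] and the modified Fletcher–Reeves method [21].

Low storage can be retained as well. In a backtracking method, let $W_k$ contain only the index $j$ of the current iterate. Algorithm 1 then stores $O(n)$ numbers, apart from those used by the proximal routine. By the last part of Theorem 4.1, every trial point still satisfies
$$c\le v_k\le v_j+\langle\gamma_j,x^k-x^j\rangle+\frac9{2\lambda}\|x^k-x^j\|^2.$$
With zero tolerances, these are the only properties of the objective needed in the proof of [15, Theorem 4.3]. So the spectral method studied there can be run with linear storage and without the slack term in its line search.

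We next consider oracles whose accuracy is prescribed. In the following theorem $F$ need not be a regularization, or even differentiable.

**Theorem 4.3** *Let $F:R^n\to R$ be convex and $T\le\infty$. Suppose that during query $k$ a $\delta_k$-cut of $F$ can be obtained at any point, where $\delta_k>0$. Put $s_k=\delta_1+\dots+\delta_k$ and assume $s_T<\infty$. Then $T$ queries can be answered, the $k$th with at most $3+\log_4(s_k/\delta_k)$ cuts, exactly for a convex $(9/\lambda)$-smooth $H$ with*
$$F-7s_T\le H\le F+\delta_1.$$

**Proof.** Use full memory and $\varphi_k(t)=t-7s_{k-1}$, with $s_0=0$. Starting from $y_0=x^k$, perform Step 2 with $\varepsilon_i=\delta_k$ up to the index $i=\lceil\log_4(2s_k/\delta_k)\rceil$. Answer with $a_k=\varphi_k\circ\ell_i$ and $P_k=\Pi_i$.

Put $G_+=\widehat F$. By Property 1, $G_+$ lies below every upper function $U$ in (2.2). Hence $G_+\le F+\delta_1$. By Lemma 2.2(i) and Property 1 we also have
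$$\Pi_0(x^k)\le G_+(x^k)\le\ell_0(x^k)+\delta_k.$$
Thus (3.2) gives $r_0^2\le\frac{2\lambda}9(\delta_k+7s_{k-1})\le2\lambda s_k$.

At the final inner index, (3.4) gives
$$r_i\le2^{-i}r_0+2\sqrt{\lambda\delta_k}\le3\sqrt{\lambda\delta_k}.$$
So $\kappa_i\le(1+\frac{81}{16})\delta_k\le7\delta_k$, and (3.3) yields $P_k\ge F-7s_k$. Since $a_k\le F-7s_{k-1}$, condition (2.6) holds with $G_-=F-7s_T$. Apply Lemma 2.2. □

**Corollary 4.4** *Let $f$ be convex and $L$-smooth. Let $K$ be a nonempty subset of a ball $B$ of radius $R$, and let $0<\eta\le LR^2$. Suppose that at any point $y$ an oracle returns $\tilde f,\tilde g$ with*
$$|\tilde f-f(y)|\le\eta,\qquad\|\tilde g-\nabla f(y)\|\le\frac\eta{2R}.$$
*Suppose a deterministic method with $T$ exact queries minimizes every convex $27L$-smooth function over $K$ with error at most $e$. Then at most $T(3+\log_4T)$ calls to the inexact oracle suffice to minimize $f$ over $K$ with error at most $e+48\eta T$.*

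**Proof.** Put $\omega=\frac L2\operatorname{dist}(\cdot,B)^2$ and $F=f+\omega$, so that $F=f$ on $K$. Define
$$\ell(z)=\tilde f+\omega(y)+\langle\tilde g+\nabla\omega(y),z-y\rangle-4\eta.$$
Write $s=\|z-y\|$ and $\tau=\eta/(2R)\le LR/2$. We have $\nabla\omega(z)=L(z-\pi(z))$, where $\pi$ is the projection onto $B$. Integration along the segment from $y$ to $z$ gives
$$\omega(z)-\omega(y)-\langle\nabla\omega(y),z-y\rangle\ge\max\{0,\ \tfrac L2s^2-2LRs\}.$$
Hence
$$F(z)-\ell(z)\ge3\eta-\tau s+\max\{0,\ \tfrac L2s^2-2LRs\}.$$
The right side is nonnegative: if $s\le5R$ then $\tau s\le3\eta$, and if $s\ge5R$ then the maximum is at least $\tau s$. In the other direction,
$$F(z)-\ell(z)\le5\eta+\tau s+Ls^2\le6\eta+\tfrac{3L}2s^2.$$

So $\ell$ is a $6\eta$-cut with $1/\lambda=3L$. Theorem 4.3 gives exact answers for a convex $27L$-smooth $H$ with $f-42\eta T\le H\le f+6\eta$ on $K$. The result follows. □

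For the same oracle, [12, Theorem 2.3] has additive error $5\eta(T+2)$ and smoothness constant $L\sqrt n\,(4\sqrt{5(T+1)}+3)$. That theorem uses one call per query and also controls the Lipschitz constant of the function values, which Corollary 4.4 does not. For Nesterov's accelerated method with $N$ oracle calls, it gives the error $O(LR^2\sqrt n/N^{3/2}+\eta N)$. Corollary 4.4 gives $O(LR^2\log^2N/N^2+\eta N)$.

## 5 Subgradient Complexity

We now count individual *calls*, each returning a value and a subgradient of $f$. The first construction uses one call per query and solves no subproblem.

Fix a $C^\infty$ function $\chi:R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac14,\infty)$. Define $\psi$ by
$$\psi(0)=0,\qquad\psi'(t)=1-\exp\Big(-\int_0^t\chi\Big).$$
Then $\psi$ vanishes on $(-\infty,0]$ together with all its derivatives. Also $0\le\psi'<1$ and $\max\{0,t-\frac54\}\le\psi(t)\le\max\{0,t\}$. Since $\psi''=\chi(1-\psi')$ and every derivative of $\chi$ is bounded, there are constants $\beta_m$ with

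$$0\le\psi''\le1-\psi',\qquad|\psi^{(m)}|\le\beta_m(1-\psi')\quad(m\ge2).\tag{5.1}$$

**Algorithm 2: One subgradient per query**

**Step 0** Choose $\sigma>0$ and set $k:=1$.

**Step 1** Receive $x^k$. Obtain $f(x^k)$ and $g_k\in\partial f(x^k)$, and store $\ell_k(z)=f(x^k)+\langle g_k,z-x^k\rangle$.

**Step 2** Define $H_{k,k}=\ell_k$ and
$$H_{j,k}=\ell_j+\sigma\,\psi\Big(\frac{H_{j+1,k}-\ell_j}\sigma\Big),\qquad j=k-1,\dots,1.$$
Return the value and derivatives of $H_{1,k}$ at $x^k$. Set $k:=k+1$ and go to Step 1.

**Theorem 5.1** *Let $f$ be convex and $M$-Lipschitz on a real normed space. For every finite $T$, the function $H=H_{1,T}$ is convex and $C^\infty$. The first $T$ answers of Algorithm 2, including derivatives of all orders, are exact for $H$. Moreover,*
$$H\le f,\qquad H(x^k)\ge f(x^k)-\tfrac54\sigma(k-1)\quad(k\le T),$$
$$\|D^mH\|\le C_mM^m\sigma^{1-m}\quad(m\ge1),$$
*where $C_1=1$, $C_2=4$, and $C_m$ depends only on $m$. In particular, for $\sigma=4M^2/L$ the function $H$ is $L$-smooth and its error at $x^k$ is at most $5M^2(k-1)/L$.*

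**Proof.** The map $(a,b)\mapsto a+\sigma\psi((b-a)/\sigma)$ is convex and nondecreasing in both arguments. It lies between $\max\{a,b-\frac54\sigma\}$ and $\max\{a,b\}$. By induction, each $H_{j,T}$ is convex and at most $f$, and $H\ge\ell_k-\frac54\sigma(k-1)$.

For $k<T$ we have $H_{k+1,T}(x^k)\le f(x^k)=\ell_k(x^k)$. So the argument of $\psi$ in $H_{k,T}$ is nonpositive at $x^k$. Therefore $H_{k,T}$ and $H_{k,k}=\ell_k$ have the same value and derivatives there. By the chain rule, so do $H_{1,T}$ and $H_{1,k}$. This proves exactness.

Write $H_j=H_{j,T}$ and $u=(H_{j+1}-\ell_j)/\sigma$. The identity
$$DH_j=\psi'(u)DH_{j+1}+(1-\psi'(u))g_j$$
gives $\|DH_j\|\le M$ by downward induction. Hence $\|Du\|\le2M/\sigma$.

Let $m\ge2$, and assume the bounds of lower order for all $j$. The chain rule gives
$$D^mH_j=\psi'(u)D^mH_{j+1}+\sigma\sum_\pi\psi^{(|\pi|)}(u)\prod_{I\in\pi}D^{|I|}u,$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ into at least two blocks. Each factor satisfies $\|D^{|I|}u\|\le2C_{|I|}(M/\sigma)^{|I|}$. By (5.1),
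$$\|D^mH_j\|\le\psi'(u)\|D^mH_{j+1}\|+(1-\psi'(u))\,C_mM^m\sigma^{1-m}$$
for a constant $C_m$ depending only on $m$, with $C_2=4$. The right side is a convex combination and $D^mH_T=0$. So the bound follows by downward induction on $j$. □

Let $K$ be a nonempty bounded subset of a normed space. Consider deterministic methods that make $T$ calls and return a point of $K$. Let $\mathcal N(T)$ be the infimum of their worst errors in minimizing convex $1$-Lipschitz functions over $K$, where the oracle may return any subgradient. Let $\mathcal S_m(T)$ be the same quantity for convex $C^\infty$ functions with $1$-Lipschitz $m$th derivative, where each call returns the value and all derivatives.

**Corollary 5.2** *For every norm, every such $K$ and all $T,m\ge1$,*
$$\mathcal S_1(T)\ge\frac{\mathcal N(T)^2}{20T},\qquad\mathcal S_m(T)\ge c(m)\frac{\mathcal N(T)^{m+1}}{T^m},$$
*where $c(m)>0$ depends only on $m$.*

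**Proof.** Take a smooth method with worst error $e$, and a convex $1$-Lipschitz $f$. Give the method the answers of Algorithm 2 divided by $\Lambda=C_{m+1}\sigma^{-m}$. Denote its output by $x^{T+1}$ and put $H=H_{1,T+1}$. The cut at $x^{T+1}$ is needed only in this analysis.

The method has in effect run on $H/\Lambda$. Since $H\le f$,
$$f(x^{T+1})\le H(x^{T+1})+\tfrac54\sigma T\le\inf_Kf+\Lambda e+\tfrac54\sigma T.$$
Thus $\mathcal N(T)\le C_{m+1}\sigma^{-m}\mathcal S_m(T)+\frac54\sigma T$ for every $\sigma>0$. Minimizing over $\sigma$ proves both inequalities. □

On a Euclidean unit ball of high dimension, $\mathcal N(T)$ is of order $T^{-1/2}$ [16]. The corollary then gives the order $T^{-(3m+1)/2}$, which is the lower bound of [16] for $m=1$ and of [1] for $m\ge2$. Read in the other direction, it turns every deterministic method with rate $O(T^{-2})$ on that ball into a subgradient method with the optimal rate.

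The last theorem determines how the error depends on the number of calls allowed per answer.

**Theorem 5.3** *Let $M,L>0$, let $Q_1,\dots,Q_T$ be positive integers, and put $\Sigma=\sum_{k=1}^T1/Q_k$. Consider deterministic procedures on Euclidean $R^n$ that make at most $Q_k$ calls for the $k$th answer.*

*(i) There is such a procedure whose answers, for every convex $M$-Lipschitz $f$ and all queries, are exact for a convex $L$-smooth $H$ with*
$$f-\frac{M^2}L\Big(\frac12+32\Sigma\Big)\le H\le f.$$
*Here $T=\infty$ is allowed if $\Sigma<\infty$.*

*(ii) Let $T<\infty$ and $n\ge2\sum_kQ_k+T+1$. For every such procedure there are a convex $M$-Lipschitz $f$, a choice of subgradients, $T$ queries and a point $z$ with the following property. If the answers are exact for a convex $L$-smooth $H\le f$, then*
$$f(z)-H(z)\ge\frac{M^2}{2L}\Sigma.$$

**Proof.** (i) Take $\lambda=\mu=1/L$ and let $F$ be given by (1.2). Then $F$ is $M$-Lipschitz and $f-\lambda M^2/2\le F\le f$. A subgradient $g$ of $f$ at $y$ gives

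$$a^y(z):=f(y)+\langle g,z-y\rangle-\frac\lambda2\|g\|^2\le F(z)\le f(y)+\frac{\|z-y\|^2}{2\lambda}.\tag{5.2}$$

Put $B=2\lambda M^2$ and $E_k=16B\sum_{j\le k}1/Q_j$. Use full memory. Fix $k$ and write $x=x^k$, $Q=Q_k$ and $E=E_{k-1}$.

Make one call at $x$, and start from $m_1=\max\{a^x-E,A_1,\dots,A_{k-1}\}$. Let $\Pi_i=P[m_i,x]$ have vertex $q_i$, and set
$$\kappa_i=f(q_i)-E-\Pi_i(q_i),\qquad m_{i+1}=\max\{m_i,\ a^{q_i}-E\}.$$
By (5.2), $\Pi_i+\kappa_i\ge F-E$. If $Q=1$, answer with $\Pi_1$. Otherwise spend the remaining calls at $q_1,\dots,q_{Q-1}$, and answer with the $\Pi_i$, $i<Q$, whose $\kappa_i$ is least.

We claim that the chosen value $\kappa$ is at most $16B/Q$. The estimate follows the usual analysis of bundle iterations; compare [13].

Let $\xi_i=(x-q_i)/\lambda$. By Lemma 2.2(i), $m_i\le F$. So $\xi_i$ is the slope of an affine minorant of $F$, and $\|\xi_i\|\le M$. With $g$ the subgradient at $x$, we have
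$$\Pi_1(q_1)=h_{m_1}(q_1)\ge f(x)+\langle g,q_1-x\rangle-E.$$
Hence $\kappa_1\le2M\|q_1-x\|\le B$. This settles $Q=1$.

Suppose $Q\ge2$ and $\kappa>0$, and let $g_i$ be the subgradient at $q_i$. The function $h_{m_{i+1}}$ lies above both
$$\Pi_i(q_i)+\langle\xi_i,\cdot-q_i\rangle\qquad\text{and}\qquad\Pi_i(q_i)+\kappa_i+\langle g_i,\cdot-q_i\rangle.$$
Combine them with weights $1-t$ and $t$, where $t\in[0,1]$. Adding $\|\cdot-x\|^2/(2\lambda)$ and minimizing gives
$$\Pi_{i+1}(x)\ge\Pi_i(x)+t\kappa_i-\frac{\lambda t^2}2\|g_i-\xi_i\|^2\ge\Pi_i(x)+t\kappa_i-Bt^2.$$

For $i<Q$, the parabola $\Pi_i+\kappa_i$ lies above $m_Q$. So the numbers $d_i=\Pi_Q(x)-\Pi_i(x)+\kappa$ satisfy $d_i\le2\kappa_i$. It follows that
$$d_1\le2B,\qquad d_{i+1}\le(1-t/2)d_i+Bt^2.$$
Taking $t=4/(i+3)$ gives $d_i\le16B/(i+3)$ by induction. Since $d_Q=\kappa$, the claim is proved.

We now have $P_k\ge F-E_k$. The maximum $a_k$ of the new cuts used in $P_k$ satisfies $a_k\le F-E_{k-1}$. Lemma 2.2, with $G_-=F-E_T$ and $G_+=F$, proves (i).

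(ii) By adding unused calls we may assume that exactly $Q_k$ calls are made for query $k$. Put $N_k=Q_1+\dots+Q_k$, $N_0=0$ and $N=N_T$.

When call $i$ is made at $y_i$, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$, to $y_1,\dots,y_i$, and to all gradients $\gamma_j$ answered so far. Report the value $M\max_{j\le i}\langle e_j,y_i\rangle$ and the subgradient $Me_j$ for the least maximizing $j$. After the last answer, choose a unit vector $e_{N+1}$ orthogonal to all the $e_i$, $y_i$ and $\gamma_k$. The dimension permits these choices. All reports are correct for
$$f(x)=M\max_{i\le N+1}\langle e_i,x\rangle,$$
because $\langle e_j,y_i\rangle=0$ for $j\ge i$.

Put $z_0=0$ and choose the queries by
$$x^k=z_{k-1}-\frac ML\sum_{i\le N_{k-1}}e_i,\qquad z_k=x^k-\frac{\gamma_k}L.$$

Suppose the answers are exact for a convex $L$-smooth $H\le f$. Then $\gamma_k$ is the slope of an affine minorant of $f$. So $\gamma_k=M\sum_it_ie_i$ with $t_i\ge0$ and $\sum_it_i=1$. By orthogonality, $t_i=0$ for $i>N_k$. With $t=\sum_{i\le N_{k-1}}t_i$, we get $\|\gamma_k\|^2\ge M^2(1-t)^2/Q_k$.

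Convexity and smoothness give
$$H(z_{k-1})\ge H(x^k)+\frac{M^2t}L,\qquad H(z_k)\le H(x^k)-\frac{\|\gamma_k\|^2}{2L}.$$
Therefore
$$H(z_{k-1})-H(z_k)\ge\frac{M^2}{2L}\Big(2t+\frac{(1-t)^2}{Q_k}\Big)\ge\frac{M^2}{2LQ_k}.$$
Finally, $H(z_0)\le f(0)=0$ and $f(z_T)\ge M\langle e_{N+1},z_T\rangle=0$. Summing over $k$ proves (ii) with $z=z_T$. □

We record three consequences.

First, the order $(M^2/L)(1+\Sigma)$ in (i) is optimal. Part (ii) accounts for $\Sigma$. For the constant term, take $f(x)=M|x_1|$. If $f-E\le H\le f$ and $H$ is $L$-smooth, the second difference of $H$ at $x_1=0,\pm M/L$ forces $E\ge M^2/(2L)$. In particular, for an infinite sequence of budgets, an error bound independent of both $T$ and $n$ is possible exactly when $\sum_k1/Q_k<\infty$. So no smoothing with a dimension-free uniform error and smoothness constant can be evaluated exactly and deterministically, at all points, with a fixed number of subgradients.

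Second, the point $z$ in (ii) can be submitted as query $T+1$. Hence the error $5M^2T/L$ of Algorithm 2 at that query is optimal within a factor of $10$, already in Euclidean space.

Third, a tangent of an $M$-Lipschitz convex function is a $\delta$-cut with $\delta=2\lambda M^2$. By (ii), in high dimension, $Q$ such cuts per answer and smoothness $9/\lambda$ force an error band of width at least $\delta T/(36Q)$. So for constant accuracy the error in Theorem 4.3 is optimal up to a factor $O(\log T)$ among deterministic procedures using that many cuts.

## 6 Concluding remarks

A deterministic smooth method needs neither a new line search nor a new convergence proof in order to solve (1.1). Approximate proximal points satisfying (2.1) can be converted into exact data of a smooth convex problem with the same solutions. For Lipschitz functions, Theorem 5.3 gives the number of subgradients required for exact smoothing with a prescribed uniform error, up to absolute constants in that error.

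The function $H$ depends on the queries, so guarantees that a randomized method has only in expectation do not transfer automatically. Our construction of a single $H$ for the whole run stores all earlier answers. The function in Theorem 4.1 need not be twice differentiable or strongly convex, although (4.1) preserves the growth of $F$ away from the solution set. We do not know whether the logarithmic number of cuts in Theorem 4.3 can be replaced by a constant.
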